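# One Periodic Reference Makes Lyapunov-Based ResNet Adaptive Control Converge from Every Initialization in a Separated Weight Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for controllers that adapt every layer of a deep network linearize the network in its weights and suppress the Taylor remainder with robust feedback. They do not show that the weights reach their ideal values from a distant initial guess. This paper proves such a result for residual networks (ResNets) of arbitrary depth and width by designing the reference trajectory. The network has one hidden layer per block, odd tanh-type activations, and no biases. Its weights are projected onto a compact convex set on which the neurons saturate in a fixed order.

For any feedback and adaptation gains, there is a single smooth periodic reference under which the standard gradient law, without a sliding-mode term, drives the tracking error and all weight errors to zero exponentially. The same reference works for every initial estimate in the set, and for every plant that the network represents exactly with weights in a given compact, nondegenerate, interior subset. A small reconstruction error produces at most a proportional residual. For analytic activations and a feedback gain above an explicit threshold, the amplitude of the reference can be arbitrarily small. The result is false when the shortcut connections are removed. The proof establishes existence and does not estimate the convergence rate or the bandwidth of the reference.

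## I. Introduction

Neural network controllers are intended to learn an unknown part of the dynamics while the system operates. Lyapunov-based update laws were derived for one hidden layer in [1], for fully-connected deep neural networks (DNNs) in [2], and for the residual architecture of [3] by Patil, Le, Griffis, and Dixon [4]. In each case, the update law cancels the part of the approximation error that is linear in the weight error. In [4], a sliding-mode gain must then dominate the Taylor remainder over a region containing the initial weight error. The resulting theorem guarantees tracking, but not that the network learns the plant.

The simulations in [4] suggest that more is true. The ResNet adapts while a fully-connected network of the same size stalls. Both are sensitive to initialization, and the comparison uses the best of 10,000 initial weight vectors. Two questions follow. Can this adaptation law be made to learn the plant regardless of where its weights start? Do the shortcut connections affect the answer?

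For linearly parameterized models, the first question has a classical answer: a sufficiently rich reference yields exponential parameter convergence from every initial estimate [5], [6]. Global results for nonlinear parameterizations use convex/concave or monotone structure together with estimators designed for that structure [7], [8]. For backpropagation itself, global identification was studied for a two-node sigmoidal network in [9].

For deep networks, composite adaptation [10] and concurrent learning [11] add observers and prediction errors or stored data. They obtain convergence to a neighborhood of the ideal weights, assuming excitation of the Jacobian at the evolving estimate and strict convexity of a regularized loss. The recent treatment in [12] also handles the remainder as a disturbance.

Related optimization results concern linear ResNets [13], [14], comparisons of local minima with linear predictors [15], or very wide networks that fit finite data from a random initialization [16]. Landscape design [17] removes spurious minima for one hidden layer by replacing the training objective. None of these results gives convergence of the weights of a deep nonlinear network from all initial estimates under the tracking-error gradient law.

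This paper proves such a theorem for bias-free ResNets with one tanh-type hidden layer per block, under two structural assumptions. The weights are confined by projection to a set on which the neurons can be distinguished by their saturation rates, and the ideal network has no redundant neuron. The set may have arbitrarily large diameter and may include zero outer weights. Under these assumptions, the contributions are as follows.

1. One periodic reference, independent of the unknown plant and the initial estimate, yields exponential convergence of all weights, up to a residual proportional to the reconstruction error (Theorem 1).
2. Outside any given neighborhood of the ideal weights, the Taylor remainder is an arbitrarily small fraction of the approximation error when both are measured by suitable linear combinations of samples (Theorem 2). The reference is constructed so that the closed loop responds to these combinations.
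3. When the reconstruction error is sufficiently small, a sliding-mode gain slightly above it gives asymptotic tracking from every admissible initialization (Corollary 1). For exactly represented plants, sufficiently fast random references of the same amplitude can replace the designed one (Corollary 2).
4. Without shortcut connections, no reference achieves the conclusion of Theorem 1 (Proposition 1).

Several ideas are borrowed. The inequality in Theorem 2 is a form of the tangential cone condition from nonlinear inverse problems [18], where it is a hypothesis and is usually local. Distinguishing neurons by their tails or singularities comes from identifiability theory [19], [20]. Cycling through candidate plants is familiar from universal stabilization [21], although here only the reference cycles and the controller never switches. The view that shortcuts remove degeneracies of learning appears in [22].

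#### Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes a positive constant whose value may change between occurrences. A *sampling functional* is a map $\ell g=\sum_i c_i g(y_i)$, with finitely many scalars $c_i\in\mathbb R$ and points $y_i\in\mathbb R^n$, acting on functions $g:\mathbb R^n\to\mathbb R^n$.

Mergelyan's theorem [23, Thm. 20.5] is used in the following form. If $K\subset\mathbb C$ is compact with connected complement, then every function that is continuous on $K$ and holomorphic in its interior is a uniform limit of polynomials on $K$.

## II. Unknown System Dynamics and Control Design

As in [4], the plant and the tracking error are

$$\dot x=f(x)+u,\qquad e\triangleq x-x_d, \tag{1}$$

where $x,u\in\mathbb R^n$, the drift $f$ is unknown and continuously differentiable, and the reference satisfies $\|x_d(t)\|\le\overline{x_d}$.

### A. ResNet Architecture

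Consider $m$ blocks of arbitrary widths, containing $N$ neurons in total. Number the neurons so that the block index $p(k)$ of neuron $k$ is nondecreasing. The ResNet is

$$\eta_1=x,\qquad \eta_{p+1}=\eta_p+\sum_{k:\,p(k)=p}w_k\,\varsigma_k(v_k^T\eta_p),\qquad \Phi^\theta(x)\triangleq\eta_{m+1}. \tag{2}$$

This is the architecture of [4] with one hidden layer in each block. All inner weights $v_k\in\mathbb R^n$ and outer weights $w_k\in\mathbb R^n$ are adapted, and they are collected in $\theta\in\mathbb R^{2nN}$. Write $\Phi'(x,\theta)\triangleq\partial\Phi^\theta(x)/\partial\theta$.

Each activation $\varsigma_k$ is smooth and odd, and

$$\varsigma_k(y)=\tanh(y^{\beta_k})\ \text{ for all sufficiently large }y,\qquad 0<\beta_1\le\dots\le\beta_N. \tag{3}$$

The main example is $\varsigma_k=\tanh$ for every $k$.

**Assumption 1 (separation).** The weight set $\Theta\subset\mathbb R^{2nN}$ is compact and convex. For each $k$, there is $d_k\in\mathbb R^n$ such that $v_l^Td_k\ne0$ on $\Theta$ for all $l\ge k$, and

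$$\max_\Theta|v_k^Td_k|<\min_\Theta|v_l^Td_k|\qquad\text{for every }l>k\text{ with }\beta_l=\beta_k. \tag{4}$$

These conditions persist when $d_k$ is slightly perturbed. After a change of sign, it can be assumed that $v_k^Td_k>0$ on $\Theta$.

*Remark 1.* Assumption 1 places no restriction on the outer weights beyond boundedness. It holds in each of the following situations.

- (a) All activations are $\tanh$, and the first entries of $v_1,\dots,v_N$ lie in disjoint, increasing, compact intervals of positive numbers. All other weights range over an arbitrarily large box.
- (b) The exponents $\beta_k$ are distinct, and the first entry of each $v_k$ is positive on $\Theta$. Then (4) is void, so all neurons can range over the same set. The activations may agree with $\tanh$ on any prescribed bounded interval.
- (c) All activations are $\tanh$, $n\ge2$, and the inner weights lie in small neighborhoods of any pairwise nonparallel vectors. Here $d_k$ is chosen nearly orthogonal to $v_k$ and not orthogonal to the other inner weights.

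**Assumption 2 (ideal weights).** The drift has the form $f=\Phi^{\theta^*}+\varepsilon$. The unknown vector $\theta^*$ belongs to a known compact set $\Theta^*\subset\operatorname{int}\Theta$ on which $w_k\ne0$ for every $k$.

### B. Control and Adaptation Laws

The control input and adaptation law are

$$u=\dot x_d-\Phi^{\hat\theta}(x)-\sigma_ee-\sigma_s\operatorname{sgn}(e), \tag{5}$$

$$\dot{\hat\theta}=\operatorname{proj}\big(\Gamma\Phi'(x,\hat\theta)^Te-\sigma_\theta\|e\|\hat\theta\big), \tag{6}$$

where $\sigma_e>0$, $\Gamma=\Gamma^T\succ0$, and $\sigma_s,\sigma_\theta\ge0$. Apart from the projection, these are the laws of [4], including the optional e-modification simulated there. The case of primary interest is $\sigma_s=\sigma_\theta=0$.

The operator $\operatorname{proj}$ is the projection onto the tangent cone of $\Theta$ at $\hat\theta$ in the inner product defined by $\Gamma^{-1}$. It does not increase the corresponding norm, and

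$$(\hat\theta-\vartheta)^T\Gamma^{-1}\operatorname{proj}(g)\le(\hat\theta-\vartheta)^T\Gamma^{-1}g\qquad\forall\vartheta\in\Theta. \tag{7}$$

By (7), the projection can be omitted when bounding the growth of the distance between two solutions.

The signum is set-valued at zero. The closed loop is then a locally Lipschitz perturbation of a maximal monotone differential inclusion, so it has unique absolutely continuous solutions for as long as they remain bounded [24, Ch. III]. Differential relations below hold for almost all time.

*Remark 2.* Some restriction on $\Theta$ is unavoidable. If $\Theta$ is a ball centered at the origin and $\Gamma=I$, then a neuron initialized with $\hat v_k=\hat w_k=0$ remains there under every reference.

## III. Stability Analysis

Let $\tilde\theta\triangleq\theta^*-\hat\theta$ and $z\triangleq(e,\tilde\theta)$. The analysis uses the Lyapunov function of [4],

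$$\mathcal V_L(z)\triangleq\tfrac12\|z\|_\Gamma^2,\qquad \|z\|_\Gamma^2\triangleq e^Te+\tilde\theta^T\Gamma^{-1}\tilde\theta .$$

Define the approximation error and the Taylor remainder by

$$r_\theta(x)\triangleq\Phi^{\theta^*}(x)-\Phi^\theta(x),\qquad \Delta_\theta(x)\triangleq r_\theta(x)-\Phi'(x,\theta)(\theta^*-\theta).$$

Both are odd in $x$. The closed-loop error system is (6) together with

$$\dot e=r_{\hat\theta}(x)+\varepsilon(x)-\sigma_ee-\sigma_s\operatorname{sgn}(e),\qquad x=x_d+e. \tag{8}$$

When $\sigma_\theta=0$, (7) gives

$$\dot{\mathcal V}_L\le-\sigma_e\|e\|^2-\sigma_s\|e\|_1+e^T\big(\Delta_{\hat\theta}(x)+\varepsilon(x)\big). \tag{9}$$

The activations and their derivatives are bounded, and $\varsigma_k(0)=0$. Hence $\Phi^\theta(x)-x$ is bounded and $\|\Phi'(x,\theta)\|\le C\|x\|$. The constants

$$\bar r\triangleq\sup\|r_\theta(x)\|,\qquad L\triangleq\sup\frac{\max\{\|r_\theta(x)\|,\|\Delta_\theta(x)\|\}}{\|x\|}$$

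are therefore finite, where the suprema are over $x\neq0$ and $\theta,\theta^*\in\Theta$.

Fix any $R>(\bar r+1)/\sigma_e$, and define

$$\mathcal D\triangleq\{(e,\hat\theta):\|e\|\le R,\ \hat\theta\in\Theta\},\qquad \bar\varepsilon\triangleq\sup_{\|x\|\le\overline{x_d}+R+1}\|\varepsilon(x)\|.$$

If $\bar\varepsilon\le1$, then $e^T\dot e<0$ for $R\le\|e\|\le R+1$. Thus $\mathcal D$ is forward invariant, and solutions starting in it are complete. States in $\mathcal D$ are identified with the corresponding vectors $z$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix any $\sigma_e>0$, $\Gamma\succ0$, and $R$ as above. There exist a smooth periodic reference $x_d$ and constants $C_0,\alpha,\bar\sigma_\theta>0$, all independent of $\theta^*\in\Theta^*$ and of $\varepsilon$, with the following property. If $\bar\varepsilon\le1$, $\sigma_s\ge0$, and $0\le\sigma_\theta\le\bar\sigma_\theta$, then every solution starting in $\mathcal D$ satisfies*

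$$\|z(t)\|_\Gamma\le C_0\exp(-\alpha t)\|z(0)\|_\Gamma+C_0(\bar\varepsilon+\sigma_s)\qquad\forall t\ge0, \tag{10}$$

*and $u$ and $\dot{\hat\theta}$ are bounded. In particular, if $\varepsilon=0$ and $\sigma_s=0$, then $e\to0$ and $\hat\theta\to\theta^*$ exponentially from every $\hat\theta(0)\in\Theta$.*

*If, in addition, the activations are real analytic and $\sigma_e>L$, then the amplitude bound $\overline{x_d}>0$ can be prescribed arbitrarily.*

The proof first constructs sampling functionals that detect $r_\theta$ but nearly annihilate $\Delta_\theta$. Short reference pulses then realize these functionals in closed loop. Finally, finitely many reference segments are joined into one period that works for all plants.

### A. The Taylor Remainder

Fix $\theta^*\in\Theta^*$. Let $\Theta_k$ be the convex set of those $\theta\in\Theta$ that agree with $\theta^*$ in the first $k-1$ neurons. Thus $\Theta_1=\Theta$ and $\Theta_{N+1}=\{\theta^*\}$. Let $D_k$ denote differentiation with respect to the weights of neurons $k,\dots,N$.

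The first lemma isolates neuron $k$ from all subsequent neurons.

**Lemma 1.** *Let $d$ be sufficiently close to $d_k$, let $h\in C^1(0,\infty)$, and let $\delta>0$. There is a sampling functional $\ell$ such that*

$$\big\|D_k\big[\ell\Phi^\theta-w_k\,h(v_k^Td)\big]\big\|\le\delta\qquad\forall\theta\in\Theta_k. \tag{11}$$

*Proof.* Put $p=p(k)$ and $\beta=\beta_k$. The map $x\mapsto\eta_p$ is the same for all $\theta\in\Theta_k$. Because of the shortcuts, it is the identity plus a bounded continuous map, so it is onto by Brouwer's fixed point theorem. Choose $y_i$ with $\eta_p(y_i)=i^{1/\beta}d$ for $i=1,2,\dots$.

Set $\zeta\triangleq\exp(-2(v_k^Td)^\beta)$. As $\theta$ ranges over $\Theta$, $\zeta$ ranges over an interval $[\zeta_1,\zeta_2]\subset(0,1)$. For all large $i$, (3) gives

$$\varsigma_k\big(v_k^T\eta_p(y_i)\big)=1-\frac{2\zeta^i}{1+\zeta^i}.$$

The signs $s_l\triangleq\operatorname{sgn}(v_l^Td)$, $l\ge k$, are constant on $\Theta$. Summing the blocks in (2) yields

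$$\Phi^\theta(y_i)=b_i+\sum_{l\ge k}s_lw_l-2w_k\frac{\zeta^i}{1+\zeta^i}+E_i(\theta). \tag{12}$$

Here $b_i$ does not depend on neurons $k,\dots,N$, and for large $i$,

$$E_i=\sum_{l>k}w_l\big(\varsigma_l(v_l^T\eta_{p(l)}(y_i))-s_l\big).$$

For $j\ge p$, $\eta_j(y_i)=i^{1/\beta}d+O(1)$ and $D_k\eta_j(y_i)=O(i^{1/\beta})$, uniformly on $\Theta_k$. For $l>k$, consider the ratio $|v_l^T\eta_{p(l)}(y_i)|^{\beta_l}/i$. If $\beta_l>\beta$, it tends uniformly to infinity. If $\beta_l=\beta$, it tends uniformly to $|v_l^Td|^\beta$, which exceeds $\max_\Theta(v_k^Td)^\beta$ by a fixed margin according to (4). Absorbing polynomial factors and the finitely many small indices into the constants gives

$$\|D_kE_i\|\le C\zeta_0^i\quad\text{on }\Theta_k,\text{ for all }i\ge1,\qquad\text{with some }\zeta_0\in(0,\zeta_1). \tag{13}$$

It remains to combine the samples. Let $X\triangleq\{q\in C^1[0,\zeta_2]:q(0)=0\}$, with norm $\max|q'|$, and define

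$$(\mathcal Tq)(\zeta)\triangleq\sum_{j\ge1}(-1)^{j-1}q(\zeta^j).$$

The operator $\mathcal T$ is bounded on $X$ because $\sum_j j\zeta_2^{j-1}<\infty$. It maps $\zeta^i$ to $\zeta^i/(1+\zeta^i)$.

Choose $\rho\in(\zeta_0,\zeta_1)$ and a function $H\in X$ that vanishes on $[0,\rho]$ and satisfies

$$-2H(\zeta)=h\big((-\tfrac12\ln\zeta)^{1/\beta}\big)\qquad\text{on }[\zeta_1,\zeta_2].$$

If a function vanishes for $\zeta\le t$, its image under $I-\mathcal T$ vanishes for $\zeta\le\sqrt t$. Since $\zeta_2<1$, the series $q\triangleq\sum_{j\ge0}(I-\mathcal T)^jH$ terminates. Its sum satisfies $\mathcal Tq=H$ and vanishes on $[0,\rho]$.

Extend $q'$ by zero to the disk $\{|\zeta|\le\rho\}\subset\mathbb C$. Mergelyan's theorem applies to $q'$ on the union of this disk and $[\rho,\zeta_2]$. By conjugation symmetry, the approximating polynomials can be taken to have real coefficients. Integrating them from zero gives polynomials $P(\zeta)=\sum_{i\ge1}c_i\zeta^i$ that converge to $q$ in $X$ and to zero uniformly on the disk.

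Consequently, $\mathcal TP\to H$ in $X$. Cauchy's estimate $|c_i|\le\rho^{-i}\max_{|\zeta|\le\rho}|P|$ also gives $\sum_i|c_i|\zeta_0^i\to0$.

For an index $j$, define $\ell g\triangleq\sum_ic_i\big(g(y_i)-g(y_j)\big)$. The term $\sum_l s_lw_l$ in (12) cancels, and

$$\ell\Phi^\theta=\text{const}-2w_k(\mathcal TP)(\zeta)+\sum_ic_iE_i+\Big(\sum_ic_i\Big)\Big(\frac{2w_k\zeta^j}{1+\zeta^j}-E_j\Big).$$

By (13), choosing first $P$ and then a sufficiently large $j$ proves (11). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix $\theta^*\in\Theta^*$, a compact set $\mathcal K\subset\Theta\setminus\{\theta^*\}$, and $\mu>0$. There are sampling functionals $\ell_1,\dots,\ell_J$ such that*

$$\sum_{j=1}^J\|\ell_j\Delta_\theta\|^2<\mu\sum_{j=1}^J\|\ell_jr_\theta\|^2\qquad\forall\theta\in\mathcal K. \tag{14}$$

*If the activations are real analytic, all sample points can be chosen in any prescribed ball.*

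*Proof.* Define $Q_\ell(\theta)\triangleq\mu\|\ell r_\theta\|^2-\|\ell\Delta_\theta\|^2$. Since $tQ_\ell=Q_{\sqrt t\,\ell}$ for $t\ge0$, the finite sums of these functions form a convex cone in $C(\mathcal K)$.

Suppose this cone contains no strictly positive function. The Hahn–Banach and Riesz representation theorems then give a probability measure $\pi$ on $\mathcal K$ such that

$$\mu\int\|\ell r_\theta\|^2d\pi\le\int\|\ell\Delta_\theta\|^2d\pi\qquad\text{for every }\ell. \tag{15}$$

The measure $\pi$ is concentrated on $\Theta_1$. Assume inductively that it is concentrated on $\Theta_k$, and put $\Psi(\theta)\triangleq w_kh(v_k^Td)$. Integrating (11) along the segment from $\theta$ to $\theta^*$ shows that $(\ell r_\theta,\ell\Delta_\theta)$ can be made arbitrarily close, uniformly on $\Theta_k$, to

$$\Big(\Psi(\theta^*)-\Psi(\theta),\ \ \Psi(\theta^*)-\Psi(\theta)-D\Psi(\theta)(\theta^*-\theta)\Big).$$

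Hence this pair also satisfies (15). Write $\tilde w_k=w_k^*-w_k$ and $\tilde v_k=v_k^*-v_k$.

For $h=1$, the pair is $(\tilde w_k,0)$. Therefore $\tilde w_k=0$ $\pi$-almost everywhere.

For $h(a)=a$, the second entry is $\tilde w_k\,\tilde v_k^Td$, which now vanishes almost everywhere. The first entry equals $w_k^*\,\tilde v_k^Td$ almost everywhere. Since $w_k^*\ne0$, (15) gives $\tilde v_k^Td=0$ almost everywhere. Using $n$ linearly independent vectors $d$ near $d_k$ gives $\tilde v_k=0$ almost everywhere.

Thus $\pi$ is concentrated on $\Theta_{k+1}$. By induction it is concentrated on $\{\theta^*\}$, which contradicts $\theta^*\notin\mathcal K$. This proves (14).

For analytic activations, let $S_x\in C(\Theta;\mathbb R^{2n})$ be the function $\theta\mapsto(r_\theta(x),\Delta_\theta(x))$. Let $\Lambda$ be any continuous linear functional on that space. By joint analyticity and compactness of $\Theta$, the function $x\mapsto\Lambda S_x$ is real analytic. If it vanishes on a ball $B$, it vanishes everywhere.

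By the Hahn–Banach theorem, every $S_x$ therefore lies in the closed span of $\{S_y:y\in B\}$. Each sample in (14) can thus be approximated uniformly by samples in $B$, and the strict inequality persists on the compact set $\mathcal K$. ∎

### B. Reference Segments

This subsection concerns the *nominal system*, namely (6) and (8) with $\varepsilon=0$ and $\sigma_s=\sigma_\theta=0$. Two cases are treated together:

- *Unrestricted case:* $B=\mathbb R^n$.
- *Small-amplitude case:* $B$ is a prescribed closed ball of positive radius centered at the origin, the activations are analytic, and $\sigma_e>L$.

A *segment* is a piecewise constant function from a finite time interval to $B$. The error system does not contain $\dot x_d$, so it can be driven by a segment. Segments are auxiliary objects and are smoothed in Section III-C.

By (7) and Grönwall's inequality, each segment induces a continuous map $\mathcal D\to\mathcal D$ that also depends continuously on $\theta^*$. For fixed $\theta^*$, let $\mathcal G$ be the uniform closure of these maps. Since $\mathcal D$ is compact, $\mathcal G$ is closed under composition.

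**Lemma 2.** *There are $c>0$ and $\mathcal R\in\mathcal G$ such that, for all $z=(e,\tilde\theta)$ in $\mathcal D$, $\mathcal R(z)=(0,\tilde\theta^+)$ with*

$$\mathcal V_L(\mathcal R(z))\le\mathcal V_L(z)-c\|e\|^2,\qquad\|\tilde\theta^+-\tilde\theta\|\le C\|e\|. \tag{16}$$

*Proof.* In the small-amplitude case, take $x_d=0$. Then $x=e$, and

$$-(\sigma_e+L)\|e\|^2\le e^T\dot e\le-(\sigma_e-L)\|e\|^2,\qquad\dot{\mathcal V}_L\le-(\sigma_e-L)\|e\|^2.$$

Since $\|\dot{\hat\theta}\|\le C\|e\|$, the flow converges uniformly as $t\to\infty$. Its limit satisfies (16) with $c=(\sigma_e-L)/(2(\sigma_e+L))$.

In the unrestricted case, define the constant matrix $G$ by $G\theta=\sum_ks_kw_k$, where $s_k$ is the sign of $v_k^Td_1$ on $\Theta$. All neurons saturate along $\pm d_1$. Hence, uniformly on $\mathcal D$ as $\lambda\to\infty$,

$$r_{\hat\theta}(\pm\lambda d_1+e)\to\pm G\tilde\theta,\qquad\Phi'(\pm\lambda d_1+e,\hat\theta)\to\pm G.$$

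On $[0,t_f]$, let $x_d$ alternate between $\lambda d_1$ and $-\lambda d_1$, holding each value for time $s$, where $t_f/(2s)$ is an integer. Put $\bar e(t)=\exp(-\sigma_et)e(0)$ and $\bar z=(\bar e,\tilde\theta(0))$. By (7),

$$\frac d{dt}\frac12\|z-\bar z\|_\Gamma^2\le\pm\varphi(t)+o(1),\qquad\varphi\triangleq(e-\bar e)^TG\tilde\theta+(\hat\theta-\hat\theta(0))^TG^Te,$$

where the sign follows the reference and $o(1)$ is uniform as $\lambda\to\infty$.

The function $\varphi$ is Lipschitz in time, uniformly in the initial state, in $s$, and in large $\lambda$. The integral of $\pm\varphi$ over one full alternation is therefore $O(s^2)$. It follows that

$$\|z(t_f)-\bar z(t_f)\|_\Gamma^2\le t_f\big(Cs+o(1)\big).$$

Choosing $t_f$ large, and then $s$ small and $\lambda$ large, shows that $\mathcal R(e,\tilde\theta)=(0,\tilde\theta)$ belongs to $\mathcal G$. This map satisfies (16) with $c=1/2$. ∎

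**Lemma 3.** *For each $\theta^*\in\Theta^*$ and $\kappa>0$, there is a segment that maps all of $\mathcal D$ into $\{\|z\|_\Gamma<\kappa\}$.*

*Proof.* Let $\ell g=\sum_{i=1}^Ic_ig(y_i)$ have its sample points in $B$. Since $r_\theta$ and $\Delta_\theta$ are odd, replacing $(c_i,y_i)$ by $(-c_i,-y_i)$ where necessary makes all coefficients nonnegative without changing $\ell r_\theta$ or $\ell\Delta_\theta$.

Define a *pulse* that visits $y_1,\dots,y_I,y_I,\dots,y_1$, holding $y_i$ for time $\tau c_i/2$ at each visit. Start it from $e=0$ and $\hat\theta=\theta$. Uniformly in $\theta\in\Theta$ as $\tau\to0$,

$$e=O(\tau),\qquad\hat\theta-\theta=O(\tau^2),\qquad e(t)=\int_0^tr_\theta(x_d(s))\,ds+O(\tau^2).$$

In particular, the pulse ends with $e=\tau\,\ell r_\theta+O(\tau^2)$. By (9), it increases $\mathcal V_L$ by at most

$$\iint_{s<t}r_\theta(x_d(s))^T\Delta_\theta(x_d(t))\,ds\,dt+O(\tau^3)=\frac{\tau^2}2(\ell r_\theta)^T(\ell\Delta_\theta)+O(\tau^3).$$

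The equality holds because the pulse is symmetric in time, so the integrals over $s<t$ and $s>t$ coincide.

Now apply $\mathcal R$. By (16), the state returns to $e=0$, and the weights have moved by $O(\tau)$. The net change of $\mathcal V_L$ is at most

$$\tau^2\Big(\tfrac12\|\ell r_\theta\|\|\ell\Delta_\theta\|-c\|\ell r_\theta\|^2\Big)+O(\tau^3)\le-\frac{\tau^2}{8c}\Big(4c^2\|\ell r_\theta\|^2-\|\ell\Delta_\theta\|^2\Big)+O(\tau^3). \tag{17}$$

Apply Theorem 2 with $\mu=4c^2$ and $\mathcal K=\{\theta\in\Theta:\|(0,\theta^*-\theta)\|_\Gamma\ge\kappa/2\}$. Let $\mathcal C_\tau\in\mathcal G$ consist of the pulses for $\ell_1,\dots,\ell_J$, each followed by $\mathcal R$.

The weights move by $O(\tau)$ during this cycle. The $J$ bounds (17) can therefore all be evaluated at the initial $\theta$, with total error $O(\tau^3)$. By (14) and compactness, there is $c'>0$ such that, for small $\tau$ and every state with $e=0$,

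$$\mathcal V_L(\mathcal C_\tau z)-\mathcal V_L(z)\le\begin{cases}-c'\tau^2,&\|z\|_\Gamma\ge\kappa/2,\\ C\tau^2,&\|z\|_\Gamma<\kappa/2.\end{cases}$$

For sufficiently small fixed $\tau$, the set $\{e=0,\ \|z\|_\Gamma\le3\kappa/4\}$ is thus invariant under $\mathcal C_\tau$. It is reached from every state with $e=0$ in a uniformly bounded number of cycles. For large $M$, the map $\mathcal C_\tau^M\circ\mathcal R\in\mathcal G$ sends $\mathcal D$ into this set. Any segment whose map is within $\kappa/8$ of it has the required property. ∎

The next lemma is the classical persistence-of-excitation argument [5], applied to the linearization.

**Lemma 4.** *There are a segment $\xi_0$ and a constant $\kappa>0$ such that, for every $\theta^*\in\Theta^*$, the segment maps each $z$ with $\|z\|_\Gamma\le\kappa$ to a state of norm at most $\frac12\|z\|_\Gamma$.*

*Proof.* Suppose that $\Phi'(y,\theta^*)\vartheta=0$ for all $y\in B$ and some $\vartheta\ne0$. The identity then holds on $\mathbb R^n$, by analyticity in the small-amplitude case. Let $k$ be the first neuron for which the component $(\vartheta_v,\vartheta_w)$ of $\vartheta$ is nonzero. Lemma 1 gives

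$$\vartheta_w\,h(v_k^{*T}d)+w_k^*\,h'(v_k^{*T}d)\,\vartheta_v^Td=0$$

for all $h$ and all $d$ near $d_k$. Taking $h=1$ and then $h(a)=a$ gives $\vartheta_w=\vartheta_v=0$, a contradiction.

By compactness of $\Theta^*$ and of the unit sphere, there is a finite set $Y\subset B$ such that

$$\bigcap_{y\in Y}\ker\Phi'(y,\theta^*)=\{0\}\qquad\forall\theta^*\in\Theta^*.$$

Hold each point of $Y$ for unit time. Near $z=0$ the projection is inactive, and the linearized system is

$$\dot e=\Phi'(x_d,\theta^*)\tilde\theta-\sigma_ee,\qquad\dot{\tilde\theta}=-\Gamma\Phi'(x_d,\theta^*)^Te.$$

Along it, $\dot{\mathcal V}_L=-\sigma_e\|e\|^2$. If $\mathcal V_L$ does not decrease over the segment, then $e\equiv0$, $\tilde\theta$ is constant, and $\Phi'(y,\theta^*)\tilde\theta=0$ for all $y\in Y$. Hence $z=0$.

The transition matrix therefore has induced norm less than one, uniformly on $\Theta^*$. Repeat the segment until this norm is at most $1/4$, and call the result $\xi_0$. The nonlinear flow differs from its linearization by $O(\|z\|_\Gamma^2)$, uniformly on $\Theta^*$. The claim follows for small $\kappa$. ∎

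### C. Proof of Theorem 1

*Step 1: One segment for all plants.* Take $\xi_0$ and $\kappa$ from Lemma 4. By continuity and compactness of $\mathcal D$, the segment that Lemma 3 provides for one $\theta^*$ also works for all nearby ideal weights. Hence there are segments $\xi_1,\dots,\xi_K$ such that, for every $\theta^*\in\Theta^*$, at least one of them maps $\mathcal D$ into $\{\|z\|_\Gamma<\kappa\}$.

For references in a fixed bounded set, (9) gives $\dot{\mathcal V}_L\le C\mathcal V_L$ along the nominal system on $\mathcal D$. Each $\xi_j$ therefore multiplies $\|z\|_\Gamma$ by at most a constant $A_0$, for every plant. Let $\bar z$ bound $\|z\|_\Gamma$ over $\mathcal D$ and $\Theta^*$, and put $A\triangleq A_0\max\{1,\bar z/\kappa\}$.

Consider $\xi_j$ followed by $M$ copies of $\xi_0$, starting from $z$. There are two possibilities.

- If $\xi_j$ ends in the $\kappa$-ball, the final norm is at most $2^{-M}A\|z\|_\Gamma$.
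- Otherwise $\|z\|_\Gamma>\kappa/A_0$, and the final norm is at most $\bar z\le A\|z\|_\Gamma$.

Thus each of these $K$ pieces amplifies the norm by at most $A$, *independently of $M$*. For every plant, at least one piece has amplification at most $2^{-M}A$.

Choose $M$ with $2^{-M}A^K\le1/4$. Let $\xi:[0,T]\to B$ be the concatenation of the $K$ pieces. The nominal solution $z^0$ driven by $\xi$ satisfies

$$\|z^0(T)\|_\Gamma\le\tfrac14\|z^0(0)\|_\Gamma,\qquad\max_{[0,T]}\|z^0\|_\Gamma\le C\|z^0(0)\|_\Gamma, \tag{18}$$

for every initial state in $\mathcal D$ and every $\theta^*\in\Theta^*$.

*Step 2: Smoothing and perturbations.* Let $\overline{x_d}$ bound $\xi$. Consider any reference with the same bound and with $\int_0^T\|x_d-\xi\|\,dt\le\delta$. Let $z$ solve (6) and (8), with $z(0)=z^0(0)$ and $\sigma_\theta\le1$.

Let $F(z,y)$ be the nominal vector field before projection, at reference value $y$. It is smooth and satisfies $F(0,y)=0$ for every $y$. Hence

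$$\|F(z,x_d)-F(z^0,\xi)\|_\Gamma\le C\|z-z^0\|_\Gamma+C\|z^0\|_\Gamma\|x_d-\xi\|.$$

The remaining terms in (6) and (8) have norm at most $C(\bar\varepsilon+\sigma_s+\sigma_\theta\|z\|_\Gamma)$. By (7), (18), and Grönwall's inequality,

$$\max_{[0,T]}\|z-z^0\|_\Gamma\le C(\delta+\sigma_\theta)\|z(0)\|_\Gamma+C(\bar\varepsilon+\sigma_s). \tag{19}$$

Fix $\delta>0$ and $\bar\sigma_\theta\in(0,1]$ with $C(\delta+\bar\sigma_\theta)\le1/4$. Then

$$\|z(T)\|_\Gamma\le\tfrac12\|z(0)\|_\Gamma+C(\bar\varepsilon+\sigma_s). \tag{20}$$

Mollifying the periodic extension of $\xi$ gives a smooth $T$-periodic reference with the same amplitude bound and with $L^1$ distance at most $\delta$ per period. Iterating (20), and using (18) and (19) within each period, proves (10) with $\alpha=(\ln2)/T$. Finally, $x$, $\hat\theta$, and $\dot x_d$ are bounded, so (5) and (6) are bounded. ∎

### D. Asymptotic Tracking and Random References

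The gain condition in [4] is $\sigma_s>\bar\varepsilon+\overline\Delta$, where $\overline\Delta$ bounds the Taylor remainder over a region containing the initial error. For small reconstruction errors, a finite probing interval removes $\overline\Delta$ from this condition.

**Corollary 1.** *In the setting of Theorem 1, let $\sigma_\theta=0$. Fix $\nu\in(0,1)$ and any bound $\overline{x_d}$ on the constructed reference. There is $\bar\sigma_s>0$ such that, whenever*

$$0<\sigma_s\le\bar\sigma_s,\qquad\bar\varepsilon\le\nu\sigma_s,$$

*every solution starting in $\mathcal D$ satisfies $e\to0$, and $\hat\theta$ converges to a point within $C\sigma_s$ of $\theta^*$. The conclusion persists if, after a time $t_1=O(1+\log(1/\sigma_s))$, the reference is continued by any continuously differentiable trajectory bounded by $\overline{x_d}$.*

*Proof.* Take $\bar\sigma_s\le1$. By (10), $\|z(t_1)\|_\Gamma\le3C_0\sigma_s$ for a time $t_1$ of the stated order that is common to all solutions. On the set $\{\|z\|_\Gamma\le4C_0\sigma_s\}$, Taylor's theorem gives

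$$\|\Delta_{\hat\theta}(x)\|\le C\sigma_s^2\le\tfrac12(1-\nu)\sigma_s,$$

provided that $\bar\sigma_s$ is small. Hence (9) gives $\dot{\mathcal V}_L\le-\frac12(1-\nu)\sigma_s\|e\|$ on this set, for every reference bounded by $\overline{x_d}$.

The solution remains in the set, and $e$ is integrable. Since $\dot e$ is bounded, $e\to0$. Since $\|\dot{\hat\theta}\|\le C\|e\|$, the weights converge. ∎

The designed segment need not be computed if the reference is chosen at random.

**Corollary 2.** *Consider the nominal system, with $T$ and $\overline{x_d}$ as in the proof of Theorem 1. Draw independent waypoints uniformly from the ball of radius $\overline{x_d}$, at time spacing $T/N_w$. Join consecutive waypoints along straight lines using a fixed smooth time profile that is flat at both ends. For every sufficiently large integer $N_w$, almost surely $z(t)\to0$ exponentially, uniformly over all $\theta^*\in\Theta^*$ and all initial states in $\mathcal D$.*

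*Proof.* Call a period *good* if each of its interior waypoints is within $\delta/(2T)$ of the corresponding value of $\xi$. Different periods are good independently, with a common probability $q>0$.

In a good period, $\|x_d-\xi\|\le\delta/(2T)$ except on the two end subintervals and those that meet a jump of $\xi$. These have total length $O(1/N_w)$. Thus (20) applies to every good period when $N_w$ is large.

Let $W_j$ be the supremum of $\mathcal V_L(z(jT))$ over all plants and initial states. A good period gives $W_{j+1}\le W_j/4$. In any period, (9) gives

$$\dot{\mathcal V}_L\le\frac{\|\Delta_{\hat\theta}(x)\|^2}{4\sigma_e}\le C\mathcal V_L^2.$$

Since $\mathcal V_L\le\bar z^2/2$, it follows that $W_{j+1}\le W_j+C_1W_j^2$ for a constant $C_1$.

Put $a\triangleq q/(4C_1)$ and $U_j\triangleq\min\{W_j,a\}$, and let $\mathbb E_j$ denote conditioning on the waypoints up to time $jT$. If $W_j\le a$, then $\mathbb E_jU_{j+1}\le(1-q/2)U_j$. If $W_j>a$, then $U_{j+1}\le U_j$. Hence $U_j$ is a supermartingale.

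Choose $M\ge1$ with $4^{-M}\bar z^2\le a$. From any state, $M$ consecutive good periods give $U_{j+M}\le a/2$. Therefore, in both cases,

$$\mathbb E_jU_{j+M}\le(1-q^M/2)U_j.$$

Since $W_j\le CU_j$, the expectation of $W_j$ decays geometrically. Markov's inequality and the Borel–Cantelli lemma give almost sure exponential decay of $W_j$. The bound $\dot{\mathcal V}_L\le C\mathcal V_L$ extends this decay to all times. ∎

## IV. Comparison with Fully-Connected Networks

Lemma 1 uses the shortcuts twice. They make the input of every block range over all of $\mathbb R^n$, and they pass the contribution of each neuron directly to the output once the later neurons saturate. Both properties hold for all outer weights.

To show that the shortcuts cannot be omitted, replace (2) by

$$\eta_{p+1}=\sum_{k:\,p(k)=p}w_k\,\varsigma_k(v_k^T\eta_p), \tag{21}$$

and let $w$ denote the vector of all outer weights.

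**Proposition 1.** *Apply (5) and (6) to the network (21), with $\Gamma=\gamma I$. Let $\Theta=\Theta_v\times\Theta_w$ be a product of compact convex sets for the inner and outer weights, with $0\in\Theta_w$. For every drift and every reference, the following hold on the interval of existence.*

1. *If $m\ge2$ and $\hat w(0)=0$, then $\hat w(t)\equiv0$.*
2. *If $m\ge3$ and $\sigma_\theta>0$, there is $\rho>0$, independent of the drift and the reference, such that $\|\hat w\|$ is nonincreasing whenever $\|\hat w(0)\|<\rho$.*

*Proof.* Boundedness of the activations gives $\|\eta_2\|\le C\|w\|$. Since $|\varsigma_k(y)|\le C|y|$, each later block satisfies $\|\eta_{p+1}\|\le C\|w\|\|\eta_p\|$. Hence the derivative of $\eta_{p+1}$ with respect to the outer weights of block $p$ is $O(\|w\|^{p-1})$.

The remaining blocks multiply this derivative by a matrix of norm $O(\|w\|^{m-p})$. Thus $\|\partial\Phi^\theta(x)/\partial w\|\le C\|w\|^{m-1}$ for all $x$ and all $\theta\in\Theta$. The projection acts separately on the two factors of $\Theta$, so (7) gives

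$$\frac d{dt}\frac12\|\hat w\|^2\le\|e\|\,\|\hat w\|^2\big(\gamma C\|\hat w\|^{m-2}-\sigma_\theta\big).$$

The first claim follows from Grönwall's inequality. The second follows with $\rho=(\sigma_\theta/(\gamma C))^{1/(m-2)}$. ∎

*Remark 3.* Take a box as in Remark 1(a) with the outer weights centered at zero. Let $m\ge3$, $\Gamma=\gamma I$, $\sigma_s=0$, and $0<\sigma_\theta\le\bar\sigma_\theta$, and let each architecture control a plant that it represents exactly. The ResNet converges from every point of the box under one reference. The fully-connected network fails to converge from an open set of initial weights under every reference. This gives a rigorous counterpart of the stalling observed in [4]. The particular simulation in [4] is not covered by Theorem 1, since its weights are all drawn near zero and do not satisfy Assumption 1.

## V. Conclusion and Future Work

For bias-free tanh-type ResNets with one hidden layer per block and separated neurons, the projected Lyapunov-based gradient law has the identification property known for linearly parameterized adaptive control. A suitable periodic reference yields exponential convergence of all weights, from every admissible initial estimate and for every exactly represented plant in a compact nondegenerate class. The Taylor remainder need not be dominated by feedback, because the reference can make its net contribution smaller than the dissipation. Removing the shortcuts destroys this property.

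The main open issue is quantitative. The period, bandwidth, convergence rate, and robustness constants come from approximation and compactness arguments, and they may be very unfavorable for large networks. Since $\dot x_d$ enters the control input, the control effort may also be large, even when the reference amplitude is small. For the same reason, Corollary 1 cannot be combined with universal approximation to cover an arbitrary drift.

The proof also uses oddness of the network, so only odd drifts are represented exactly. Extensions to trainable biases and to identical neurons with overlapping weight ranges remain open.
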